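# The Break-Even Sample Size for Data Fusion by Robust Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu, Fu and Wang (2012) estimate a center by adding the empirical likelihood for the median of a second sample to the parametric likelihood of a first sample. When the two centers agree, first-order theory predicts that the second sample always helps. This paper shows that the prediction fails, and finds the sample size at which the second sample begins to help. For a normal first sample of size $n_1$, fusion increases the mean squared error until the second sample size $n_2$ reaches a constant multiple of $n_1^{2/3}$. Well below that size, the loss grows like $n_2^{1/4}$. The constant is determined by the maximizer of a Poisson process with parabolic drift. Smoothing the estimating function changes the answer abruptly: below an explicit critical bandwidth the break-even size remains of order $n_1^{2/3}$, and above it the break-even size is $2\log_2 n_1$.

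*Keywords:* Data fusion; Empirical likelihood; Median; Negative transfer; Phase transition

## 1. Introduction

An investigator who is offered a second sample must decide whether to use it. The usual worry is that its population has a different center. This article concerns the favorable case in which the centers are exactly equal, and asks how large the second sample must be before using it reduces the mean squared error (MSE).

We ask this for the robust semi-parametric empirical likelihood estimate (RSPELE) of Wang, Wu, Fu and Wang (2012). Its first-order variance is always smaller than that of the maximum likelihood estimator (MLE) from the first sample. Yet two of the thirty MSE ratios in their Table 1 exceed one, in designs where the model is correct.

A rough calculation suggests why. Measure distance in standard errors of the first sample mean $\bar x$. Each observation of the second sample makes the log empirical likelihood jump by about $n_2^{-1/2}$, while moving a distance $d$ from $\bar x$ costs $d^2/2$. An observation within about $n_2^{-1/4}$ of $\bar x$ can therefore capture the estimator. This happens with probability of order $n_2^{3/4}n_1^{-1/2}$, and adds about $n_2^{1/4}n_1^{-1/2}$ to the MSE ratio. The promised gain is of order $n_2/n_1$. The two balance at $n_2=n_1^{2/3}$, where the number of competing observations is Poisson.

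Empirical likelihood is due to Owen (1988). Its first-order efficiency was established by Qin and Lawless (1994), and was treated for non-smooth estimating functions by Molanes Lopez, Van Keilegom and Veraverbeke (2009). Combinations with a parametric likelihood were studied by Qin (2000) and by Hjort, McKeague and Van Keilegom (2018). The higher-order expansions of Newey and Smith (2004) require smooth estimating functions. Chen and Hall (1993) and Kaplan and Sun (2017) showed that smoothing an indicator brings higher-order improvements.

Two lines of work are closest to ours. The first finds break-even points caused by estimating a weight: see Graybill and Deal (1959), Brown and Cohen (1974), and, for prediction-powered inference, Mani, Xu, Lipton and Oberst (2025). For two normal samples, the Brown–Cohen estimator improves on $\bar x$ as soon as $n_2\ge3$, however large $n_1$ is. The second is due to Hong and Li (2023), who showed that discontinuous moment conditions produce the cube-root behavior of Kim and Pollard (1990) when they are *misspecified*. In our problem the moment condition is correct, and its discontinuity still outweighs all the information it supplies over a polynomially long range of sample sizes. We know of no earlier determination of this range or of the critical bandwidth.

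Section 2 defines the estimator and states the results. Section 3 compares them with the published simulations, and Section 4 discusses their scope.

## 2. Methodology

Let $x_1,\dots,x_{n_1}$ be i.i.d. $N(\theta_0,\sigma^2)$. Independently, let $y_1,\dots,y_{n_2}$ be i.i.d. with density $q(y-\theta_0)$. Both $\sigma$ and $q$ are fixed and unknown. Let $\kappa$ be a continuous symmetric probability density supported in $[-A,A]$. Put $\psi_h(u)=\int_{-\infty}^{u/h}\kappa$ for $h>0$, and $\psi_0(u)=\mathbf 1(u\ge0)$. The estimating function is
$$g(y,\theta)=\psi_h(\theta-y)-1/2,$$
so $h=0$ gives the median constraint and $h>0$ its smoothed version. With $s_1^2=n_1^{-1}\sum(x_i-\bar x)^2$, the RSPELE $\hat\theta$ maximizes
$$\ell(\theta)=-\frac{n_1(\theta-\bar x)^2}{2s_1^2}+\ell_2(\theta),$$
where
$$\ell_2(\theta)=\sup\Big\{\sum_i\log (n_2p_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_ig(y_i,\theta)=0\Big\}.$$
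As usual, $\ell_2=-\infty$ when the constraints cannot be met. Whenever a function with jumps is maximized, its value at a jump is taken to be the larger one-sided limit. Ties go to the smallest maximizer.

We study the MSE ratio of RSPELE to MLE,
$$R=\frac{E(\hat\theta-\theta_0)^2}{\sigma^2/n_1}.$$
With $q_0=q(0)$, define
$$r=4q_0^2\sigma^2\,\frac{n_2}{n_1},\qquad \tau_n=2q_0^2\sigma^2\,\frac{n_2^{3/2}}{n_1},\qquad \beta_n=q_0n_2h,\qquad \beta_*=\int\kappa^2 .$$
The first-order prediction for $R$ is $1/(1+r)$, a gain of about $r$ when $r$ is small.

To describe the correction, let $\{P_j\}$ be a unit-rate Poisson process on the line. For $0\le\beta<\infty$ and $a>0$, put
$$\Pi_\beta(u)=\sum_j\{\psi_\beta(u-P_j)-\psi_\beta(-P_j)\},\qquad U_a=\arg\max_u\Big\{\Pi_\beta(u)-u-\frac{u^2}{2a}\Big\},$$
and $e_\beta(a)=EU_a^2/a^2$. With $W\sim N(0,1)$, define
$$\Lambda(\tau,\beta)=\begin{cases}E\{W^2e_\beta(\tau|W|)\},&0<\tau<\infty,\ \beta<\infty,\\ \beta_*/\beta,&\tau=0,\ \beta<\infty,\\ 0,&\tau=\infty\text{ or }\beta=\infty,\end{cases}$$
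where $\beta_*/0=\infty$.

Theorem 1 shows that the gain $r$ comes with a cost $r\Lambda$. The proofs are collected in the Appendix.

**Theorem 1.** *Assume the following.*

- **(A1)** *The density $q$ has median zero, $q_0>0$, and $\int|y|^\epsilon q(y)\,dy<\infty$ for some $\epsilon>0$. It is absolutely continuous with $\int q'^2/q<\infty$.*
- **(A2)** *$n_2\to\infty$ and $n_2/n_1\to0$.*
- **(A3)** *$h\to0$ and $\sqrt{n_2}\,Eg(y_1,\theta_0)\to0$.*

*Suppose that $\tau_n\to\tau\in[0,\infty]$ and $\beta_n\to\beta\in[0,\infty]$. Then*

*(a) $\liminf\,(R-1)/r\ge\Lambda(\tau,\beta)-1$;*

*(b) if $\liminf n_2/\log_2n_1>2$, then $(R-1)/r\to\Lambda(\tau,\beta)-1$;*

*(c) if $\limsup n_2/\log_2n_1<2$, then $(R-1)/r\to\infty$.*

Condition (A1) covers the normal, $t$ and double exponential laws. The second part of (A3) holds automatically if $h=0$ or $q$ is symmetric.

The break-even sample size is given in Theorem 2.

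**Theorem 2.** *The function $\Lambda$ is continuous on $[0,\infty]^2$, and is strictly decreasing in $\tau$ for each $\beta<\infty$. Hence, for $\beta<\beta_*$, the equation $\Lambda(\tau,\beta)=1$ has exactly one root $\tau_*(\beta)\in(0,\infty)$. In the unsmoothed case, $\tau_*(0)>0.12$.*

*Assume (A1)–(A3) and $\beta_n\to\beta\ne\beta_*$, and set*
$$n_2^*=\begin{cases}\Big\{\dfrac{\tau_*(\beta)\,n_1}{2q_0^2\sigma^2}\Big\}^{2/3},&\beta<\beta_*,\\[2ex] 2\log_2n_1,&\beta_*<\beta\le\infty.\end{cases}$$
*If $\limsup n_2/n_2^*<1$, then eventually $R>1$. If $\liminf n_2/n_2^*>1$, then eventually $R<1$.*

Theorem 3 gives the size of the loss far below the threshold. In this range, enlarging the second sample makes the estimator worse.

**Theorem 3.** *Assume (A1), $h=0$, $n_1\to\infty$, $\liminf n_2/\log_2n_1>2$ and $n_2=o(n_1^{2/3})$. Then*
$$R-1\sim\frac83\,E|W|^{3/2}\;q_0\sigma\,\frac{n_2^{1/4}}{n_1^{1/2}},\qquad \frac83\,E|W|^{3/2}=\frac{2^{15/4}\,\Gamma(5/4)}{3\sqrt\pi}\approx2.29 .$$

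## 3. Numerical Experiments

No new simulations are reported. We compare the theory with Tables 1 and 2 of Wang et al. (2012), where $n_1=10$ and $\sigma=1$. We read the second parameter of their normal laws as a standard deviation. At these sample sizes only qualitative agreement can be expected.

### 3.1 Conventional Empirical Likelihood

The table lists the five designs, out of thirty, with the smallest $\tau_n$. The last three columns are the published MSE ratios.

| $n_2$ | Sample 2 | $\tau_n$ | $1/(1+r)$ | $h=0$ | $h=n_2^{-1}$ | $h=n_2^{-1/4}$ |
|---|---|---|---|---|---|---|
| 10 | $N(0,3)$ | 0.11 | 0.934 | 1.028 | 1.039 | 1.036 |
| 10 | $N(0,2)$ | 0.25 | 0.863 | 1.017 | 1.019 | 0.943 |
| 20 | $N(0,3)$ | 0.32 | 0.876 | 0.956 | 0.955 | 0.899 |
| 10 | $N(0,1.5)$ | 0.45 | 0.779 | 0.929 | 0.922 | 0.842 |
| 30 | $N(0,3)$ | 0.58 | 0.825 | 0.926 | 0.922 | 0.838 |

The two unsmoothed ratios above one belong to the two smallest values of $\tau_n$.

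We have no closed form for $\tau_*(0)$. Replacing $\Pi_0(u)-u$ by Brownian motion, and using the variance $0.2636$ of Chernoff's distribution (Groeneboom and Wellner, 2001), suggests $\tau_*(0)\approx0.4$. This value is heuristic and is not used in any proof.

### 3.2 Smoothed Empirical Likelihood

The kernel used by Wang et al. has $\beta_*=3/(5\sqrt5)\approx0.268$. Their bandwidths $n_2^{-3/4}$, $n_2^{-1/2}$ and $n_2^{-1/4}$ have $\beta=\infty$, and so have the logarithmic threshold. Their fourth choice, $h=n_2^{-1}$, has $\beta=q_0$ and lies exactly on the critical scale. For a normal second sample it has the logarithmic threshold if the standard deviation is below about $1.49$, and the $n_1^{2/3}$ threshold if it is above.

In the table, $h=n_2^{-1}$ indeed changes little, while $h=n_2^{-1/4}$ helps in four of the five rows. The first row does not improve at any bandwidth, and our asymptotic results do not explain that.

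The two thresholds separate quickly. For two standard normal samples with $n_1=10^6$, the formula for $n_2^*$ exceeds $5000$ when $h=0$, and is about $40$ when $h=n_2^{-1/2}$.

## 4. Discussions

A correct median constraint can reduce accuracy, and for the RSPELE the deciding quantity is $n_2^{3/2}/n_1$. Smoothing removes the problem exactly when $n_2hq_0$ is large enough to exceed $\int\kappa^2$. Since $q_0$ is unknown, a bandwidth with $n_2h\to\infty$ that satisfies (A3) is the natural choice. The logarithmic threshold that remains comes from the event that the whole second sample falls on one side of the center. It therefore depends on the convention $\ell_2=-\infty$ for infeasible constraints.

The results concern a scalar center and a normal first sample, the model of the original simulations. They do not determine the sign of $R-1$ when $n_2/n_2^*\to1$, or the threshold when $\beta=\beta_*$.

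## Appendix: Proofs

Take $\theta_0=0$. Write $m=n_2$, $v=\sigma^2/n_1$, $g_i(\theta)=g(y_i,\theta)$ and $S=\sum_ig_i$. The letters $C,c$ denote positive constants, and all bounds are for large sample sizes. By (A1), $\int|q'|<\infty$, so $q$ is bounded and vanishes at infinity. Put
$$\eta=\sqrt{rv}=\frac{\tau_n}{mq_0},\qquad\theta_w=\bar x+\eta w,\qquad\hat w=\frac{\hat\theta-\bar x}\eta,\qquad V=\frac{s_1^2}{\sigma^2},$$
$$W_n=-\frac{2S(\bar x)}{\sqrt m},\qquad T_n=-\frac1{2q_0\sqrt m}\sum_i\frac{q'}{q}(y_i),$$
$$N_n(w)=\frac{S(\theta_w)-S(\bar x)}{\tau_n},\qquad L_n(w)=\frac{\ell_2(\theta_w)-\ell_2(\bar x)}r .$$
Note that $\eta\to0$ and $\tau_n/r=\sqrt m/2$. When $\ell_2(\bar x)$ is finite, $\hat w$ maximizes $L_n(w)-w^2/(2V)$. At a jump, $N_n(\hat w)$ means the one-sided limit that attains this maximum. The variable $V$ is independent of $(\bar x,y_1,\dots,y_m)$, has bounded moments, and tends to one in probability.

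### Proof of Theorem 1

**Step 1. An identity for the risk.** Let $\tilde\theta$ be a zero of $S$ if $h>0$, and a sample median of the $y_i$ if $h=0$. It maximizes $\ell_2$, so $\ell(\hat\theta)\ge\ell(\tilde\theta)$ gives
$$|\hat\theta-\bar x|\le|\tilde\theta-\bar x|.\tag{1}$$
If $|\tilde\theta|>Ah+t$, then at least half of the $|y_i|$ exceed $t$. This has probability at most $2^m(Ct^{-\epsilon})^{m/2}$. Hence every moment of $\tilde\theta-\bar x$ is bounded for large $m$, and $E\hat w^2<\infty$.

Let $p_t$ be the joint density of the data with center $t$. Since $\hat w$ is invariant under a common shift of the data,
$$0=\int\frac{\sqrt{p_t}-\sqrt{p_0}}t\cdot\hat w\,(\sqrt{p_t}+\sqrt{p_0}).$$
As $t\to0$, the first factor converges in $L^2$ because the Fisher information is finite. The second converges in $L^2$ because $\hat w\sqrt{p_t}$ is a translate of $\hat w\sqrt{p_0}$. Thus $\hat w$ is orthogonal to the score, which is $(Z+\sqrt r\,T_n)/\sqrt v$ with $Z=\bar x/\sqrt v$. Since $R=E(Z+\sqrt r\,\hat w)^2$, we obtain
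$$\frac{R-1}r=E\hat w^2-2E\hat wT_n=E(\hat w-T_n)^2-ET_n^2 .\tag{2}$$
Here $ET_n^2$ is a finite constant.

Given $\bar x$, the difference $W_n-m^{-1/2}\sum\operatorname{sign}(y_i)$ has mean $O(\sqrt r|Z|)+o(1)$, by (A3), and variance $O(|\bar x|+h)$. Also $-\int\operatorname{sign}(y)q'(y)\,dy=2q_0$. Therefore $(W_n,T_n)$ converges in law to a centered normal pair $(W,T)$ with
$$EW^2=EWT=1.\tag{3}$$

**Step 2. Increments of the empirical likelihood.** For $|\lambda|<2$, Jensen's inequality gives $\ell_2(\theta)\le-\sum\log\{1+\lambda g_i(\theta)\}$. Equality holds when $\lambda$ is a root $\lambda(\theta)$ of
$$\sum_i\frac{g_i(\theta)}{1+\lambda g_i(\theta)}=S(\theta)-\lambda\sum_i\frac{g_i(\theta)^2}{1+\lambda g_i(\theta)}=0.\tag{4}$$
Suppose such a root $\lambda=\lambda(\theta)$ exists. All the $g_i$ are nondecreasing and lie in $[-1/2,1/2]$. So, by the mean value theorem, for every $\theta'$,
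$$\ell_2(\theta')-\ell_2(\theta)\le-\gamma\lambda\{S(\theta')-S(\theta)\}\quad\text{for some }\gamma\in\Big[\frac1{1+|\lambda|/2},\frac1{1-|\lambda|/2}\Big].\tag{5}$$

We use two sufficient conditions for a root.

- Suppose $\sum g_i(\theta)^2\ge m/8$ and $|S(\theta)|\le m/32$. The last sum in (4) is then at least $m/10$ for $|\lambda|\le1/2$, so a root exists with $|\lambda|\le10|S(\theta)|/m<1/2$. Let $G$ be the event that this condition holds at $\theta=\bar x$.
- Let $H$ be the event that both $1/2$ and $-1/2$ occur among the $g_i(\bar x)$. On $H$ a root exists in $(-2,2)$. The weights $1/[m\{1+\lambda g_i(\bar x)\}]$ sum to one, so $1-|\lambda|/2\ge1/m$.

Apply (5) at $\theta=\bar x$ and use $L_n(\hat w)\ge\hat w^2/(2V)$. This gives
$$\hat w^2\le2V\tilde W|N_n(\hat w)|\quad\text{on }H,\qquad\text{where }\tilde W=4|W_n|+m^{3/2}\mathbf 1_{G^c}.\tag{6}$$

There is also a two-sided expansion. We have $W_n=O_p(1)$ and $\sum g_i(\bar x)^2=m/4+o_p(m)$. Suppose that $S(\theta_w)$ varies by $o_p(\sqrt m)$ over some interval of $w$ containing zero. The sum $\sum g_i(\theta_w)^2$ varies by no more than $S(\theta_w)$ does. Hence (4) gives $\lambda(\theta_w)=-\{2W_n+o_p(1)\}/\sqrt m$ uniformly. Applying (5) in both directions yields, uniformly on the interval,
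$$L_n(w)=\{W_n+o_p(1)\}N_n(w).\tag{7}$$

**Step 3. A tail bound.** Since $mv\to0$, for every $\delta>0$ the probability $P(|\bar x|>\delta)$ decays faster than any exponential in $m$. Given $\bar x$ with $|\bar x|\le\delta$, the event $H^c$ has probability at most $2\{1/2+C(\delta+h)\}^m$. Hence
$$P(H^c)\le\{1/2+o(1)\}^m.\tag{8}$$
For small $\delta$ and $|\bar x|\le\delta$, Hoeffding's inequality gives $P(G^c\mid\bar x,y_1)\le Ce^{-cm}$. Moreover, $E(W_n^8\mid\bar x,y_1)\le C(1+Z^8)$ for all $\bar x$. Therefore
$$E(\tilde W^8\mid\bar x,y_1)\le B(\bar x)\quad\text{for a function $B$ with }EB(\bar x)\le C.\tag{9}$$

Put $s=\min\{1,\max(\sqrt{\tau_n},\beta_n)\}$. Fix $t\ge1$, let $w=2t/s$, and write
$$N^*=N_n(w)-N_n(-w)=\sum_i\xi_i,\qquad\xi_i=\frac{g_i(\theta_w)-g_i(\theta_{-w})}{\tau_n}\ge0.$$
Because $q$ and $\kappa$ are bounded,
$$E(\xi_i\mid\bar x)\le Cw/m,\qquad\xi_i\le\min(1/\tau_n,\,Cw/\beta_n).\tag{10}$$
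Either $\tau_n\ge s^2$ or $\beta_n\ge s$, so $\xi_i\le Ct/s^2$. Rosenthal's inequality now gives $E\{(N^*)^6\mid\bar x,y_1\}\le C(t/s^2)^6$. By exchangeability, the conditional Cauchy–Schwarz inequality and (9),
$$E(V\tilde WN^*)^4=EV^4\cdot mE\{\xi_1\tilde W^4(N^*)^3\}\le C\,\frac ts\Big(\frac t{s^2}\Big)^3 .$$
On $H\cap\{t<s|\hat w|\le2t\}$, (6) gives $2V\tilde WN^*\ge(t/s)^2$. By Markov's inequality this event has probability at most $Cst^{-4}$. Summing over dyadic ranges,
$$P(H,\ s|\hat w|>t)\le Cst^{-4},\qquad t\ge1.\tag{11}$$

Under the condition in (b), $\eta^{-2}\le Cn_1^2\le C2^{(1-c)m}$. Then (1), (8) and Hölder's inequality with a large exponent $p$ give
$$E(\hat w^2;H^c)\le C_p\,\eta^{-2}P(H^c)^{1-1/p}\to0.\tag{12}$$

**Step 4. The limit process.** Fix $\beta<\infty$ and $a>0$. The process $M(u)=\Pi_\beta(u)-u$ has mean zero and stationary increments. By Poisson tail bounds,
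$$\Xi=\sup_u\{|M(u)|-u^2/(8a)\}$$
has moments of all orders. So does any maximizer of $M(u)-u^2/(2a)$, since its square is at most $8a\Xi/3$.

Let $\Psi(x)=\sup_u\{M(u)-(u-x)^2/(2a)\}$. The function $\Psi(x)+x^2/(2a)$ is convex, and each maximizer $u$ supplies the subgradient $u/a$. So the maximizer $U_a(x)$ is unique for all but countably many $x$, and there $\Psi'(x)=\{U_a(x)-x\}/a$. By stationarity and Fubini's theorem, it is almost surely unique at each fixed $x$, and $U_a(x)-x$ has the law of $U_a$. Also $\Psi(x)-M(x)$ has the law of $\Psi(0)$. Hence
$$EU_a=aE\{\Psi(1)-\Psi(0)\}=aEM(1)=0.$$

Now let $0<\tau<\infty$ and $N(w)=\Pi_\beta(\tau w)/\tau$, independent of $(W,T)$. Let $w_\infty$ maximize $WN(w)-w^2/2$. For $W>0$, completing the square shows that $\tau w_\infty=U_a(a)$ with $a=\tau W$. For $W<0$, reflect the Poisson process. In both cases, given $(W,T)$, the variable $w_\infty$ has the law of $W(1+U_a/a)$ with $a=\tau|W|$. Consequently
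$$E(w_\infty\mid W,T)=W,\qquad Ew_\infty^2=1+\Lambda(\tau,\beta).\tag{13}$$

For $\tau=0<\beta<\infty$, set $N(w)=w\Pi_\beta'(0)$. Then $w_\infty=W\Pi'_\beta(0)$, and $\Pi'_\beta(0)$ has mean $1$ and variance $\beta_*/\beta$. If $\tau$ or $\beta$ is infinite, set $N(w)=w$, so that $w_\infty=W$. Thus (13) holds in these cases too.

**Step 5. Proof of (a) and (b).** We use the following deterministic fact, together with Skorokhod's representation.

**(F)** Let nondecreasing functions $N_n$ converge to $N$ at its continuity points, which include $\pm K$. Let $V\to1$ and $L_n=\{W+o(1)\}N_n$ uniformly on $[-K,K]$. Then every limit point of maximizers of $L_n(w)-w^2/(2V)$ on $[-K,K]$ maximizes $WN(w)-w^2/2$ there.

Indeed, if $w_n\to w$, monotonicity confines the limit points of $N_n(w_n\pm)$ to $[N(w-),N(w+)]$. The maximum of the limit function is also its supremum over continuity points, where there is convergence. This proves (F).

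By (10), $S(\theta_w)$ varies by $O_p(\tau_n)=o_p(\sqrt m)$ on bounded intervals of $w$. So (7) holds on every such interval.

**Case 1.** *$\tau=\infty$ or $\beta=\infty$.* By continuity of $q$, $E\{N_n(w)\mid\bar x\}\to w$ in probability. By (10), the conditional variance is at most $C|w|\min(1/\tau_n,|w|/\beta_n)$, which tends to zero. Thus $N_n(w)\to w=N(w)$ in probability.

**Case 2.** *$\tau$ and $\beta$ are finite and not both zero.* With $z_i=mq_0(y_i-\bar x)$,
$$N_n(w)=\tau_n^{-1}\sum_i\{\psi_{\beta_n}(\tau_nw-z_i)-\psi_{\beta_n}(-z_i)\}.\tag{14}$$
For bounded $w$, this involves only the $z_i$ in a bounded window. Given $\bar x$, these points have intensity $q\{\bar x+z/(mq_0)\}/q_0\to1$, and converge to a unit-rate Poisson process.

They are also asymptotically independent of $(W_n,T_n)$. To see this, replace each observation in the window by an independent draw from $q$ conditioned to lie outside it. Given $\bar x$, the modified sample is independent of the points in the window. Only $O_p(1)$ observations are replaced, and $\max_i|q'/q|(y_i)=o_p(\sqrt m)$ in both samples. Hence $(W_n,T_n)$ changes by $o_p(1)$. It follows from (14) that $(W_n,T_n,N_n)$ converges in law to $(W,T,N)$ of Step 4, with $N_n$ converging at continuity points of $N$.

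In Cases 1 and 2, $s$ is bounded away from zero, so $\hat w$ is tight by (8) and (11). Then (7), (F) and the uniqueness of $w_\infty$ show that $(\hat w,T_n)$ converges in law to $(w_\infty,T)$. By (3) and (13),
$$E(w_\infty-T)^2-ET^2=\Lambda(\tau,\beta)-1.$$
Part (a) follows from (2) and Fatou's lemma. Under the condition in (b), (11) and (12) make $\hat w^2$ uniformly integrable. So is $\hat wT_n$, because $ET_n^2$ is constant. Part (b) follows from (2).

**Case 3.** *$\tau=\beta=0$.* By (2), it suffices to show that $E\hat w^2\to\infty$. Now $s=\max(\sqrt{\tau_n},\beta_n)\to0$. Fix $K\ge1$. Let $\hat w_K$ be the smallest maximizer of $\ell(\theta_w)$ over $|w|\le K/s$, with $\hat w_K=0$ if $\ell=-\infty$ throughout. Then $|\hat w_K|\le|\hat w|$, with equality when $|\hat w|\le K/s$.

On this range, only observations with $|z_i|\le(K+A)s$ affect (14). If there are none, then $\hat w_K=0$. There are two or more with probability $O(s^2)$. The event $D$ that there is exactly one has probability asymptotic to $2(K+A)s$.

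Condition on $D$, and write that point as $sz$. Then $z$ is asymptotically uniform on $[-K-A,K+A]$. The joint law of $\bar x$ and the other $m-1$ observations changes by $o(1)$ in total variation. So $W_n$ converges in law to $W$, independent of $z$. Since $S$ varies by at most one, (7) holds on $|w|\le K/s$. Put $u=sw$ and multiply the criterion by $s^2$. We find that $s\hat w_K$ maximizes, over $|u|\le K$,
$$\{W_n+o_p(1)\}\,\frac{\psi_{\beta'}(\tau'u-z)-\psi_{\beta'}(-z)}{\tau'}-\frac{u^2}{2V},\qquad\tau'=\frac{\tau_n}{s^2},\quad\beta'=\frac{\beta_n}s.$$

Here $\max(\tau',\beta')=1$. Pass to a subsequence along which $(\tau',\beta')$ converges. If $\lim\beta'>0$, the limit criterion has nonzero slope at $u=0$ with positive probability. If $\lim\beta'=0$, then $\tau'\to1$, and the limit criterion is $W\{\mathbf 1(u\ge z)-\mathbf 1(0\ge z)\}-u^2/2$. Its maximizer is almost surely
$$z\,\mathbf 1(Wz>0,\ z^2<2|W|,\ |z|\le K).\tag{15}$$
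In both situations, zero fails to be a maximizer with positive probability. By (F) and Fatou's lemma, $\liminf E\{(s\hat w_K)^2\mid D\}>0$. Therefore $E\hat w^2\ge c/s\to\infty$.

**Step 6. Proof of (c).** Fix a small $\delta>0$. With probability at least $\frac12(1/2-C\delta)^m$, we have $|\bar x|\le\delta/2$ and all $y_i>2\delta$. On this event $\ell_2=-\infty$ on $(-\infty,\delta]$, so $\hat\theta-\bar x\ge\delta/2$. Under the condition in (c), $\eta^{-2}=cn_1^2/m\ge2^{(1+c')m}$ for some $c'>0$. Hence, for $\delta$ small enough,
$$E\hat w^2\ge\tfrac18\,\delta^2\eta^{-2}(1/2-C\delta)^m\to\infty,$$
and (c) follows from (2). $\square$

### Proof of Theorem 2

**Continuity.** Take $q$ normal. Every point of $[0,\infty]^2$ is the limit of $(\tau_n,\beta_n)$ along some sequence of designs $(n_1,n_2,h)$ satisfying (A2), (A3) and $n_2\ge3\log_2n_1$. Let $(\tau^k,\beta^k)\to(\tau,\beta)$. From the sequence belonging to $(\tau^k,\beta^k)$, choose one design so far out that:

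- $1/n_2$, $n_2/n_1$ and $h$ are below $1/k$;
- $\tau_n$, $\beta_n$ and $(R-1)/r$ are within $1/k$ of their limits, in a metric on the extended line.

Theorem 1(b), applied to the chosen designs, gives $\Lambda(\tau^k,\beta^k)\to\Lambda(\tau,\beta)$.

**Monotonicity.** The quantity $e_\beta(a)$ is the mean energy at time $a$ of a solution of Burgers' equation. We show that it is nonincreasing by the classical vanishing-viscosity method of Hopf (1950). For $0<\varepsilon\le1$, let
$$\phi(a,x)=\frac1{\sqrt{2\pi a\varepsilon}}\int\exp\Big\{\frac{M(u)}\varepsilon-\frac{(u-x)^2}{2a\varepsilon}\Big\}du,\qquad p=\frac{\varepsilon\,\partial_x\phi}\phi .$$
Then $\partial_a\phi=\frac\varepsilon2\partial_x^2\phi$, so $\partial_ap=p\,\partial_xp+\frac\varepsilon2\partial_x^2p$. Hence
$$\partial_a(p^2)=\partial_x\big(\tfrac23p^3+\varepsilon p\,\partial_xp\big)-\varepsilon(\partial_xp)^2.\tag{16}$$
The field $p$ is stationary in $x$. Let $\mu$ be the probability measure proportional to the integrand at $x=0$. At $x=0$ we have
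$$p=a^{-1}\int u\,d\mu,\qquad\partial_xp=\frac{\operatorname{Var}(\mu)}{a^2\varepsilon}-\frac1a.$$

Fix $0<a_1<a_2$, let $a\in[a_1,a_2]$, and define $\Xi$ as in Step 4 with $a_2$ in place of $a$. Bound the normalizing integral below by its part over $[-1,1]$. The density of $\mu$ is then at most
$$\exp\big[\{2\Xi+(5-3u^2)/(8a)\}/\varepsilon\big].$$
This is at most $e^{-u^2/(4a)}$ once $u^2\ge C(1+\Xi)$. So $\int|u|^kd\mu\le C_k(1+\Xi)^{k/2}$, uniformly in $\varepsilon$ and $a$.

We may therefore integrate (16) over $[a_1,a_2]\times[0,1]$ and take expectations. The boundary terms in $x$ cancel by stationarity, leaving
$$Ep(a_2,0)^2\le Ep(a_1,0)^2.$$
As $\varepsilon\to0$, $\mu$ concentrates at the unique maximizer $U_a$. By the moment bound, $p(a,0)\to U_a/a$ in $L^2$. Thus $e_\beta(a_2)\le e_\beta(a_1)$, and $\Lambda$ is nonincreasing in $\tau$.

Suppose that $\Lambda(\tau_1,\beta)=\Lambda(\tau_2,\beta)$ for some $0<\tau_1<\tau_2<\infty$. These values are finite by (11) and Fatou's lemma. So $e_\beta(\tau_1w)=e_\beta(\tau_2w)$ for almost every $w>0$, and the monotone function $e_\beta$ is constant. Then $\Lambda(\cdot,\beta)$ is constant on $(0,\infty)$. This contradicts continuity, because $\Lambda(0,\beta)>0=\Lambda(\infty,\beta)$. The decrease is therefore strict, and $\tau_*(\beta)$ exists and is unique for $\beta<\beta_*$.

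**The bound on $\tau_*(0)$.** Let $b=\sqrt{2a}$. The maximizer of $\Pi_0(u)-u^2/(2a)$ has the law of $a+U_a$, and is nonnegative. It is at least as large as the last Poisson point in $[0,b]$, because moving up to that point gains at least one and costs less than one. Hence
$$a^2+EU_a^2\ge\int_0^b(b-x)^2e^{-x}dx\ge\frac{b^3}3-\frac{b^4}{12},$$
so that $EU_a^2\ge(b^3-b^4)/3$. Taking $a=\tau|W|$ gives
$$\Lambda(\tau,0)\ge\frac{2^{3/2}E|W|^{3/2}}{3\sqrt\tau}-\frac43>\frac{0.81}{\sqrt\tau}-\frac43 .$$
The right side exceeds one at $\tau=0.12$.

**The threshold.** It suffices to consider subsequences along which $\tau_n$ has a limit $\tau$. If $\beta<\beta_*$, then $\tau_n/\tau_*(\beta)=(n_2/n_2^*)^{3/2}$. Use Theorem 1(a) when $\tau<\tau_*(\beta)$. Use Theorem 1(b) when $\tau>\tau_*(\beta)$, where its condition holds automatically. If $\beta>\beta_*$, then $\Lambda(\tau,\beta)\le\beta_*/\beta<1$ for every $\tau$, and the two conclusions follow from Theorem 1(c) and 1(b). $\square$

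### Proof of Theorem 3

We are in Case 3 of Step 5, with $s=\sqrt{\tau_n}$, $\tau'=1$ and $\beta'=0$. The variable $s\hat w_K$ is bounded by $K$. The probabilities computed there, together with (F) and (15), give
$$sE\hat w_K^2=s^{-1}E(s\hat w_K)^2\longrightarrow\int_{-K}^Kz^2\,P(Wz>0,\ z^2<2|W|)\,dz .$$
By (11) and (12),
$$0\le s(E\hat w^2-E\hat w_K^2)\le s^{-1}E\{(s\hat w)^2;\,H,\ s|\hat w|>K\}+o(1)\le CK^{-2}+o(1).$$
Letting $K\to\infty$ yields
$$\sqrt{\tau_n}\,E\hat w^2\to\tfrac13E(2|W|)^{3/2}.$$
In (2), the cross term is $O\{(E\hat w^2)^{1/2}\}=o(E\hat w^2)$, so $R-1\sim rE\hat w^2$. Finally, $r/\sqrt{\tau_n}=2^{3/2}q_0\sigma n_2^{1/4}n_1^{-1/2}$, which gives the stated formula. $\square$
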